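# The complexity of finding one facet of the integer knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every 0-1 knapsack polytope has a nontrivial facet that can be computed in polynomial time, and any fractional vertex of the linear relaxation can be cut off by such a facet. We show that both facts fail for general integer variables, under standard assumptions. Finding even one nontrivial facet of the integer knapsack polytope is NP-hard. Unless NP = RP, for no fixed $\delta>0$ can a polynomial algorithm always cut off a given fractional vertex by an inequality whose face has dimension at least $\delta n$. A polynomial algorithm guaranteeing dimension $n^\varepsilon$ would approximate the length of a shortest lattice vector within a polynomial factor, in randomized polynomial time. The same results hold for integer covering knapsacks and for Gomory's corner polyhedra over cyclic groups. All data are encoded in binary.

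*Keywords.* Integer knapsack polytope, corner polyhedron, facets, cutting planes, computational complexity, lattices.

## 1. Introduction

The polyhedral approach to integer programming proceeds by finding valid inequalities and showing that they define facets, or at least faces of high dimension. Relaxations with a single constraint are central to it, since their inequalities apply to every row of every integer program. For a survey see [17].

Complexity theory places limits on this approach. Karp and Papadimitriou [20] showed that, unless NP = co-NP, a family of valid inequalities with short certificates cannot contain *all* the facets of an NP-hard problem. This leaves open the more modest goal of producing *some* facets for every instance.

For the 0-1 knapsack polytope this goal has been reached. Minimal covers can be lifted to facets [3], and Zemel [28] showed how to compute a sequential lifting in $O(n^2)$ arithmetic operations. A fractional vertex of the linear relaxation violates the inequality of any minimal cover in its support, so it can always be cut off by such a facet. Hartvigsen and Zemel [15] proved that these facets are also easy to recognize, even when the cover is not given. Their conjecture that recognizing an arbitrary facet is $D^p$-complete was proved by Chen and Zhu [9]. Chen and Dai [10] showed that carrying out a prescribed sequence of up- and down-liftings is NP-hard. These negative results concern a specified inequality, and an algorithm can avoid them by choosing a different one.

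Much less is known for general integer variables. There are complete descriptions for divisible weights [23], lifting procedures [1,8], and families that define facets under additional conditions [2,27]. Gomory [13] characterized the facets of corner polyhedra by a linear system whose size grows with the order of the group. To our knowledge it has remained open whether one nontrivial facet of each such polyhedron can be found in polynomial time.

In this paper we show that this task is NP-hard, even though the algorithm may choose any facet it likes. We then ask how close to a facet a cutting plane can come. Unless NP = RP, no constant fraction of the full dimension can be guaranteed for an inequality that cuts off a given vertex. A guarantee of $(\log n)^\kappa$, for any $\kappa>3$, would already improve on the known algorithms for the shortest vector problem. These bounds apply to every polynomial method of generating cuts. Our instances have exponentially large coefficients and variable ranges. Large coefficients are unavoidable, since all three polyhedra admit pseudopolynomial algorithms.

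## 2. Preliminaries

Let $a_0,a_1,\dots,a_n$ and $M$ be positive integers, given in binary, and write $ax=\sum_{j=1}^n a_jx_j$. Consider the *knapsack*, *covering* and *corner* polyhedra

$$P_K=\operatorname{conv}\{x\in\mathbb Z^n_+: ax\le a_0\},\qquad P_C=\operatorname{conv}\{x\in\mathbb Z^n_+: ax\ge a_0\},$$

$$P_G=\operatorname{conv}\{x\in\mathbb Z^n_+: ax\equiv a_0 \pmod M\}.$$

For $P_K$ we assume $a_j\le a_0$ for all $j$. We assume that $P_G$ is nonempty and that $M$ does not divide $a_0$. All three polyhedra are then full dimensional.

A valid inequality is *nontrivial* if it can be scaled to the form

$$bx\le 1\ \text{ for }P_K,\qquad bx\ge1\ \text{ for }P_C\text{ and }P_G. \tag{1}$$

We always use this scaling. Every facet other than $x_j\ge0$ is nontrivial. A valid inequality (1) is *undominated* if no coefficient can be increased (for $P_K$) or decreased (for $P_C$ and $P_G$) without losing validity. The *dimension* of a valid inequality is the dimension of the face it defines.

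Let $e_j$ be the $j$th unit vector. For $P_K$ and $P_C$ we assume that $a_n$ does not divide $a_0$, and we let $\bar x=(a_0/a_n)e_n$. This is a fractional vertex of the linear relaxation. For $P_G$ we let $\bar x=0$, which represents the current basic solution. A *cut* is a valid inequality violated by $\bar x$. Every cut is nontrivial, and some cut is a facet.

For a nondecreasing function $f$, whose values are understood to be capped at $n-1$, we study the following problems:

- $F$: Find a nontrivial facet.
- $U$: Find an undominated valid inequality (1).
- $C(f)$: Find a cut of dimension at least $f(n)$.
- $V(f)$: Find a valid inequality (1) of dimension at least $f(n)$.

Each of them always has a solution. Table 1 lists what a polynomial algorithm would imply, for any one of the three polyhedra and any fixed $\delta,\varepsilon>0$ and $\kappa>2$. SVP is the problem of approximating the length of a shortest nonzero vector in an $r$-dimensional lattice.

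Table 1

| Problem | Consequence | Section |
|---|---|---|
| $F$ or $U$ | P = NP | 3 |
| $C(\delta n)$ or $V((\frac12+\delta)n)$ | NP = RP | 4 |
| $C(n^\varepsilon)$ | SVP within $O(r^{8/\varepsilon})$ in randomized polynomial time | 5 |
| $C((\log n)^\kappa)$ | SVP with factor and randomized time both $2^{O(r^{1/(\kappa-1)})}$ | 5 |

Logarithms are to base 2, and norms and balls are Euclidean.

## 3. Finding a facet

All our reductions pass through an equation

$$\sum_{j=1}^m d_jx_j=E,\qquad x\in\mathbb Z^m_+, \tag{2}$$

where the $d_j$ are positive integers, $E\ge2$, and $\gcd(d_j,E)=1$ for every $j$. A set $S\subseteq\{1,\dots,m\}$ *supports a solution* if (2) has a solution that vanishes outside $S$.

The next lemma removes the algorithm's freedom of choice: if (2) has no solution, there is only one facet to find. It multiplies all weights but one by a common factor, a device familiar from the Frobenius problem [6].

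**Lemma 3.1.** *Given (2) and $1\le h\le m$, one can construct in polynomial time polyhedra $P_K$ and $P_C$ with $n=m+h$, and $P_G$ with $n=m$. For each of them one also obtains points $z^1,\dots,z^n$, one on each positive coordinate axis, with the following properties.*

(3.1.1) *Suppose (2) has no solution. Then the inequality (1) that is tight at all the $z^j$ is the only nontrivial facet and the only undominated inequality. A valid inequality (1) that is tight at exactly $k$ of the $z^j$ has dimension $k-1$.*

(3.1.2) *Suppose $S$ supports a solution, and a valid inequality (1) is tight at $z^j$ for all $j\in S$. Then it is not a cut, and it is not tight at any $z^i$ with $i>m$.*

**Proof.** Let $L_0=(2E+1)\prod_j d_j$. This number is prime to $E$ and exceeds $2E$.

For $P_K$, choose $0<q<L_0$ with $qE\equiv1\pmod{L_0}$, and put

$$L=qL_0,\qquad a_j=qd_j\ \ (j\le m),\qquad a_i=L_0\ \ (i>m),\qquad a_0=L+1.$$

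For $P_C$ do the same with $qE\equiv-1\pmod{L_0}$ and $a_0=L-1$. For $P_G$ put $L=L_0$, $a_j=d_j$, $a_0=E$ and $M=L_0-E$. In all three cases $z^j=(L/a_j)e_j$ is a feasible integer point. Write $dx=\sum_{j\le m}d_jx_j$.

We first prove (3.1.1). In the cases $P_K$ and $P_C$, suppose $x\in\mathbb Z^n_+$ satisfies $ax=a_0$. Reduction modulo $L_0$ gives $dx\equiv E\pmod {L_0}$. Since $0\le dx\le L_0+1<L_0+E$, we get $dx=E$. In the case $P_G$, the only nonnegative integer below $L$ that is congruent to $E$ modulo $M$ is $E$ itself.

Hence, if (2) has no solution, all feasible points satisfy $ax\le L$ for $P_K$, and $ax\ge L$ for $P_C$ and $P_G$. Thus $P_K$ is the simplex with vertices $0,z^1,\dots,z^n$, and the other two polyhedra equal $\operatorname{conv}\{z^1,\dots,z^n\}+\mathbb R^n_+$. This gives (3.1.1).

For (3.1.2), let $x$ be a solution of (2) supported on $S$. By tightness, $b_j=a_j/L$ for $j\in S$. For $P_G$, the point $x$ is feasible and $bx=E/L<1$, so no such valid inequality exists.

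For $P_K$, either of the excluded possibilities gives $b_i>L_0/a_0$ for some $i>m$. The number $y=(a_0-qE)/L_0$ is a nonnegative integer, and $x+ye_i$ is feasible. But

$$b(x+ye_i)=\frac{qE}{L}+b_iy>\frac{qE+L_0y}{a_0}=1,$$

a contradiction. For $P_C$ the argument is the same, with both strict inequalities reversed. □

**Lemma 3.2.** *Deciding whether (2) has a solution is* NP-*complete.*

**Proof.** Membership in NP is clear. For hardness we use Exact Cover by 3-Sets [11].

$P1$: *Given*: Three-element subsets $T_1,\dots,T_m$ of $\{1,\dots,3k\}$, where $k\ge2$.

*Question*: Do $k$ of them form a partition?

Let $d'_j=\sum_{u\in T_j}(k+1)^u$ and $E'=\sum_{u=1}^{3k}(k+1)^u$. A sum of $k$ of the $d'_j$ has no carries in base $k+1$. So the answer to $P1$ is yes iff $d'x=E'$, $\sum_jx_j=k$ has a solution in $\mathbb Z^m_+$. Also $kd'_j\ne E'$ for all $j$. Put

$$K=(E'+k+1)\prod_j|kd'_j-E'|,\qquad d_j=Kd'_j+1,\qquad E=KE'+k.$$

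A solution of $dx=E$ has $\sum_jx_j\le E'<K$. Reducing modulo $K$ shows that $dx=E$ is equivalent to the two equations above.

A common divisor of $d_j$ and $E$ divides $d'_jE-E'd_j=kd'_j-E'$, and therefore divides $K$. Since $d_j\equiv1\pmod K$, it equals 1. □

**Theorem 3.3.** *The following hold for each of $P_K$, $P_C$ and $P_G$.*

- *Problems $F$ and $U$ are* NP-*hard.*
- *Let $\mathcal F\in$* NP *be a set of pairs, each consisting of an instance and a valid inequality (1). If $\mathcal F$ contains at least one facet for every instance, then* NP = co-NP.

**Proof.** Apply Lemma 3.1 with $h=1$. The inequality tight at all the $z^j$ is valid iff (2) has no solution, and in that case it is the only answer to $F$ or $U$. Comparing it with the output of an algorithm therefore decides (2). Likewise, it belongs to $\mathcal F$ iff (2) has no solution. Both statements now follow from Lemma 3.2. □

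The second statement strengthens the theorem of [20] for these polyhedra, from all the facets to a single one. In particular, unless NP = co-NP, general integer variables admit no analogue of the recognizable class of facets in [15].

## 4. Finding cuts of large dimension

We now allow faces of lower dimension. An algorithm may then ignore most of the variables, so every large set of variables must contain the entire difficulty. This leads to the following problem.

$P2$: *Given*: An equation (2) and an integer $1\le s<m$, such that either there is no solution, or every set of $s$ indices supports a solution.

*Question*: Which case holds?

**Lemma 4.1.** *Problem $P2$ reduces in polynomial time to $C(f)$ when $f(m)\ge s$. For $P_K$ and $P_C$, it also reduces to $V(f)$ when $f(2m)\ge m+s$.*

**Proof.** For $C(f)$, use Lemma 3.1 with $h=1$. The cut returned is tight at $s$ or more of $z^1,\dots,z^m$ iff (2) has no solution.

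For $V(f)$, use $h=m$. Any $m+s$ of the points $z^j$ include $s$ with $j\le m$ and one with $j>m$. So the inequality returned is tight at $m+s$ or more of them iff (2) has no solution. □

We obtain hard instances of $P2$ from a geometric question: does a translated lattice meet the convex hull of given points? The following lemma converts this question into an equation (2), simultaneously for all subsets of the points. Its matrix $H$ adapts the approximation of Paz and Schnorr [21] by lattices with cyclic quotient.

Given $v_1,\dots,v_m\in\mathbb Z^r$ and a rational $\rho>0$, let

$$W_S=\rho\operatorname{conv}\{v_j:j\in S\},\qquad W=W_{\{1,\dots,m\}}.$$

Let $G_S$ be the subgroup of $\mathbb Z^r$ generated by the differences $v_i-v_j$, $i,j\in S$.

**Lemma 4.2.** *Let these data be given, together with a lattice $\Lambda\subseteq\mathbb Z^r$ of rank $r\ge2$, a vector $t\in\mathbb Z^r$ and a positive integer $D$. In time polynomial in $D$ and the input length, one can construct an equation (2) with the following properties.*

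(4.2.1) *If $t+\Lambda$ has no point within distance 1 of $W$, there is no solution.*

(4.2.2) *A set $S$ supports a solution if both of the following hold:*

(a) *$G_S$ has index at most $D$ in $\mathbb Z^r$;*

(b) *for every sublattice $\Lambda'$ of index at most $D$ in $\Lambda$, every coset of $\Lambda'$ in $t+\Lambda$ contains the center of a unit ball lying in $W_S$.*

**Proof.** Let $J=D!$. Choose a large multiple $Q$ of $J$ such that $\rho Q$ is also a multiple of $J$.

Call a quantity *moderate* if its absolute value is at most $2^\pi$, where $\pi$ is a polynomial in $D$ and the input length that does not depend on $Q$. Call it *negligible* if it is at most a moderate multiple of $(\log Q)^3/Q$. We use finitely many such estimates, so a number $Q$ of polynomial length makes every negligible quantity as small as required.

*The construction.* Let the columns of an upper triangular matrix $B$ be a basis of $\Lambda$. Let $Z$ be the permutation matrix with $Ze_i=e_{i+1}$ for $i<r$ and $Ze_r=e_1$. Put $H=QB+Z$ and $\Delta=|\det H|$. Then $\Delta\equiv\pm1\pmod Q$, so $\Delta$ is prime to $J$. Also $\|H^{-1}\|\le2\|B^{-1}\|/Q$.

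The matrix $H$ has ones on its subdiagonal and zeros below that. Starting from $\mu_1=1$, we can therefore solve successively for an integer row vector $\mu$ orthogonal to the first $r-1$ columns of $H$. Replacing the first row of $H$ by $\mu H$ preserves the determinant, so the last entry of $\mu H$ is $\pm\Delta$. After a change of sign if necessary,

$$\mu H=(0,\dots,0,\Delta),\qquad\mu_1=\pm1.$$

It follows that $Q\|\mu\|/\Delta$ is moderate. Moreover

$$\{y\in\mathbb Z^r:\mu y\equiv0\pmod\Delta\}=H\mathbb Z^r, \tag{3}$$

because the left side contains the right side and both have index $\Delta$. Define

$$d_j=\Delta+J\mu v_j,\qquad E=\Delta\rho Q+J\mu(Qt+ke_1),$$

where $k\ge0$ is still to be chosen. The ratio $d_j/\Delta$ differs negligibly from 1, and $d_j$ is prime to $J$.

Iwaniec [18] proved that, for any $\omega\ge2$ primes, a run of consecutive integers each divisible by one of them has length $O((\omega\log\omega)^2)$. As $k$ varies, $E$ runs through a progression whose difference $\pm J$ is prime to $\prod_jd_j$. Multiplying by the inverse of this difference modulo $\prod_jd_j$ turns the progression into consecutive residues. So some $k=O((m\log2\Delta)^3)$ makes $E$ prime to every $d_j$, and we find it by enumeration. Then $k/Q$ is negligible, and $E/(\Delta\rho Q)$ differs negligibly from 1.

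For $x\in\mathbb Z^m$, put $y=\sum_jx_jv_j$ and $\sigma=\sum_jx_j$. By (3) and $\gcd(J,\Delta)=1$, the equation $dx=E$ holds iff, for some $w\in\mathbb Z^r$,

$$y=Q(t+Bw)+Zw+ke_1,\qquad\sigma=\rho Q-Jw_r. \tag{4}$$

*Proof of* (4.2.1). Let $x\ge0$ be a solution. The estimates for $d_j$ and $E$ show that $\sigma/(\rho Q)$ differs negligibly from 1. Since $\rho y/\sigma\in W$, the distance from $y/Q$ to $W$ is negligible. Hence $w=H^{-1}(y-Qt-ke_1)$ is moderate. By (4), the point $t+Bw$ of $t+\Lambda$ is at negligible distance from $W$, contrary to the hypothesis.

*Proof of* (4.2.2). By (a), the vectors $w$ with $Zw+ke_1\in G_S$ form a coset of a subgroup of index at most $D$ in $\mathbb Z^r$. By (b), one of them is such that $W_S$ contains the unit ball around $t+Bw$. This $w$ is moderate. Define $y$ and $\sigma$ by (4).

We have $J\mathbb Z^r\subseteq G_S$, and $J$ divides both $Q$ and $\sigma$. So $y-\sigma v_i\in G_S$ for any $i\in S$. This means that $(y,\sigma)$ is an integer combination of the vectors $(v_j,1)$, $j\in S$. It remains to make the coefficients nonnegative.

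The point $u=\rho y/\sigma$ is at negligible distance from $t+Bw$, so $W_S$ contains the ball of radius $1/2$ around $u$. Let $c$ be the average of the points $\rho v_j$, $j\in S$, and let $R$ be the diameter of $W_S$. Then $u'=u+(u-c)/(2R)$ lies in $W_S$, and $u=(2Ru'+c)/(2R+1)$. Consequently

$$(y,\sigma)=\sum_{j\in S}\tilde x_j(v_j,1),\qquad\text{with real }\ \tilde x_j\ge\frac{\sigma}{(2R+1)m}.$$

Round every $\tilde x_j$ down. The remainder is a moderate vector in the lattice generated by the $(v_j,1)$, $j\in S$. It has a representation with moderate integer coefficients, since a solvable linear Diophantine system has a solution of polynomial length [24, Chapter 5]. Adding these coefficients to the $\lfloor\tilde x_j\rfloor$ gives an integer solution, which is nonnegative because $Q$ is large. □

We choose the points at random. Assume

$$24r\log m\le s<m\le2^{r/10}, \tag{5}$$

and put

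$$\Gamma=m^4,\qquad D=\lceil256(m/s)^2\rceil,\qquad\eta=\frac{s}{256m}.$$

Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^r$, and let $v_j=\lfloor\Gamma g_j\rfloor$, rounded coordinatewise. The $v_j$ can be sampled in time polynomial in $m$, with exponentially small statistical error. Let $c_S$ be the average of the $g_j$, $j\in S$. "Almost surely" will mean with probability tending to 1 as $r\to\infty$.

**Lemma 4.3.** *Almost surely, $\|g_j\|\le2\sqrt r$ for all $j$, and every set $S$ of $s$ indices has the following properties.*

(4.3.1) *$G_S$ has index at most $D$.*

(4.3.2) *$\operatorname{conv}\{g_j:j\in S\}$ contains the ball of radius $\eta$ around $c_S$.*

**Proof.** The norm bound fails with probability at most $me^{-r/2}$. We estimate the probability that it holds while one of the other properties fails.

For (4.3.1), we first claim that $v_j$ lies in a given coset of a subgroup $G$ of index greater than $D$, possibly infinite, with probability at most $2/D$. Each coordinate of $v_j$ has a unimodal distribution with atoms at most $1/\Gamma$. It therefore lies in a given residue class modulo $\ell$ with probability at most $1/\ell+1/\Gamma$.

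If some $e_i$ has order greater than $D$ in $\mathbb Z^r/G$, the claim follows by conditioning on the other coordinates. Otherwise, compare each coordinate with the uniform distribution modulo the order of $e_i$. This bounds the probability by $(1+D/\Gamma)^r/D\le2/D$, and the claim is proved.

Now reveal the points of $S$ one at a time, and consider the group generated by their differences so far. Its determinant within its span is always at least 1. A step that raises the rank multiplies this determinant by at most $m^5$, and any other enlargement at least halves it. So there are at most $r+5r\log m\le s/4$ enlargements.

If the final index exceeds $D$, then at least $s/2$ steps fail to enlarge a group of index greater than $D$. By the claim, this has probability at most $2^s(2/D)^{s/2}$. Summing over at most $(em/s)^s$ sets gives at most $2^{-s}$.

For (4.3.2), let $s'=\lceil s/2\rceil$. We show that almost surely no slab of width $8\eta$ contains $s'$ of the $g_j$. Take a $(2\eta/\sqrt r)$-net of the unit sphere with at most $m^{3r}$ points. If such a slab exists, then in some direction of the net, $s'$ of the projections lie within $16\eta$ of the first of them. This has probability at most

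$$m^{3r}(em/s')^{s'}(16\eta)^{s'-1}\le m^{3r+2}\,2^{-s/2},$$

which tends to 0 by (5).

Hence, for every $S$ and every unit vector $u$, the numbers $\langle u,g_j-c_S\rangle$, $j\in S$, have mean absolute value at least $2\eta$. Their mean is 0, so one of them is at least $\eta$. □

When $s$ is a fixed fraction of $m$, we need a sharper comparison between the hull of all the points and the hull of a subset. We use the following known facts, in which $c_1$ and $c_2$ are positive absolute constants.

(i) The convex hull of $2r^2$ points of norm at most $2\sqrt r$ in $\mathbb R^r$ has volume at most that of a ball of radius $c_1\sqrt{\log r}$ [7,12].

(ii) Let $u_1,\dots,u_k$ have norms at most $\beta$ and mutual distances at least $\xi$, and let $\phi(g)=\max_i\langle u_i,g\rangle$ for a standard Gaussian $g$. Then $\mathbb E\phi\ge c_2\xi\sqrt{\log k}$, and $\Pr[\phi\le\mathbb E\phi-\lambda]\le e^{-\lambda^2/(2\beta^2)}$ for $\lambda\ge0$. These are Sudakov's inequality and Gaussian concentration; see [25, Chapters 5 and 7].

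(iii) Intersections of $k$ halfspaces in $\mathbb R^r$ have VC dimension $O(kr\log k)$ [5]. If this is $o(m)$, then the fraction of the $g_j$ in such a set converges in probability to its Gaussian measure, uniformly over the sets [25, Section 8.3].

(iv) For $m=r^2$, the matrix with columns $g_j$ almost surely has operator norm at most $2\sqrt m$ [25, Section 7.3].

**Lemma 4.4.** *Fix $0<\delta<1/2$. Let $m=r^2$, $s=\lceil\delta m\rceil$ and $\theta=\lfloor\sqrt{r/\log r}/(48c_1)\rfloor$. There is a constant $\tau=\tau(\delta)>0$ such that the following hold almost surely.*

(4.4.1) *No integer point $y$ with $\|y\|^2\ge r/3$ lies within distance 2 of $\theta\operatorname{conv}\{g_1,\dots,g_m\}$.*

(4.4.2) *For every set $S$ of $s$ indices, $\|c_S\|\le2/\sqrt\delta$. Moreover, there is an orthogonal projection $\Pi$ of rank at most $\sqrt r$ such that*

$$\operatorname{conv}\{g_j:j\in S\}\supseteq c_S+\{z:\|z\|\le\tau\sqrt{\log r},\ \|\Pi z\|\le\eta/2\}.$$

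**Proof.** Let $K=\operatorname{conv}\{\pm g_1,\dots,\pm g_m\}$. By (4.3.2), $K$ almost surely contains the ball of radius $\eta$ around 0. For large $r$ we have $\theta\eta\ge2$. So for (4.4.1) it suffices to exclude the points $y$ from $2\theta K$.

Condition on the event that all $\|g_j\|\le2\sqrt r$. The distribution of $K$ remains invariant under rotations. The probability that $y\in2\theta K$ is thus the expected fraction of the sphere of radius $\|y\|$ that lies in $2\theta K$. The cone from 0 over this part of the sphere also lies in $2\theta K$. By (i),

$$\Pr[y\in2\theta K]\le\left(\frac{2\theta c_1\sqrt{\log r}}{\|y\|}\right)^r\le\left(\frac{\sqrt r}{24\|y\|}\right)^r.$$

The unit ball has volume at most $(2\pi e/r)^{r/2}$. For $R\ge\sqrt{r/3}$, the number of integer points of norm at most $2R$ is at most the volume of a ball of radius $2R+\sqrt r/2$. This is at most $(12R/\sqrt r)^r$. Each shell $R\le\|y\|\le2R$ therefore contributes at most $2^{-r}$ to the failure probability. Only $O(\log r)$ dyadic shells can meet $2\theta K$, and (4.4.1) follows.

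We turn to (4.4.2). By (iv), $\|c_S\|\le2\sqrt{m/s}\le2/\sqrt\delta$. Consider the polar body

$$Y=\{u:\langle u,g_j-c_S\rangle\le1\text{ for all }j\in S\}.$$

By (4.3.2), its points have norm at most $1/\eta\le256/\delta$. Let $k=\lceil\sqrt r\,\rceil$ and $\xi=1/(2\tau\sqrt{\log r})$.

Suppose that $Y$ contains $k$ points at mutual distances at least $\xi$, and define $\phi$ from them as in (ii). Then $\mathbb E\phi\ge c_2/(3\tau)$. On the other hand, every $g_j$ with $j\in S$ lies in the set

$$\{g:\phi(g)\le1+512\,\delta^{-3/2}\},$$

which is an intersection of $k$ halfspaces. If $\tau$ is small enough in terms of $\delta$, then by (ii) this set has Gaussian measure at most $\delta/2$. Since $kr\log k=o(m)$, fact (iii) shows that almost surely no such set contains $\delta m$ of the points.

So a maximal $\xi$-separated subset of $Y$ has fewer than $k$ points. Let $\Pi$ be the projection onto its span. Every $u\in Y$ is within $\xi$ of this span. For $z$ as in the statement,

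$$\langle u,z\rangle\le\xi\|z\|+\|u\|\,\|\Pi z\|\le\tfrac12+\tfrac12=1.$$

By polarity, $c_S+z$ lies in the convex hull. □

**Theorem 4.5.** *Fix $\delta>0$. Unless* NP = RP, *neither of the following problems has a polynomial algorithm for any of $P_K$, $P_C$ and $P_G$:*

- $C(\delta n)$: *Find a cut of dimension at least $\delta n$.*
- $V((\frac12+\delta)n)$: *Find a nontrivial valid inequality of dimension at least $(\frac12+\delta)n$.*

**Proof.** We may assume $\delta<1/2$. Fix a prime $p>\lceil256/\delta^2\rceil$ and a constant $0<\alpha<1/6$, to be chosen below. Håstad [16] proved that the following problem is NP-hard for all such $p$ and $\alpha$.

$P3$: *Given*: A system $Aw\equiv t\pmod p$ of $r$ congruences, such that either some $w$ satisfies at least $(1-\alpha)r$ of them, or no $w$ satisfies more than $(1/p+\alpha)r$.

*Question*: Which case holds?

By repeating the congruences we may assume that $r$ is large. Let $\Lambda$ be generated by the columns of $A$ and by $p\mathbb Z^r$. Choose the random points with $m$, $s$ and $\theta$ as in Lemma 4.4, and assume that the conclusions of Lemmas 4.3 and 4.4 hold. Note that $D<p$. Apply Lemma 4.2 with $\rho=\theta/\Gamma$. Each $\rho v_j$ is within distance 1 of $\theta g_j$.

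In the second case of $P3$, every point of $t+\Lambda$ has at least $r/3$ nonzero coordinates. By (4.4.1) and (4.2.1), the equation has no solution.

In the first case, $t+\Lambda$ contains a point $y^0$ with at most $\alpha r$ nonzero coordinates. Fix a set $S$ of $s$ indices. Condition (a) of (4.2.2) holds by (4.3.1), and we verify (b).

Choose a random $y\in y^0+p\mathbb Z^r$ with independent coordinates. Here $y_i$ takes the two consecutive values of $y^0_i+p\mathbb Z$ that enclose $\theta(c_S)_i$, with probabilities making its mean $\theta(c_S)_i$. Its variance is at most $p^2$. When $y^0_i=0$, it is also at most $p\theta|(c_S)_i|$. Therefore

$$\mathbb E\|y-\theta c_S\|^2\le\alpha p^2r+p\theta\sqrt r\,\|c_S\|=(\alpha p^2+o(1))\,r,$$

$$\mathbb E\|\Pi(y-\theta c_S)\|^2\le p^2\sqrt r.$$

By Markov's inequality, we can fix a $y$ for which both squared norms are at most three times these bounds.

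Let $\Lambda'$ have index at most $D$ in $\Lambda$. This index is prime to $p$, and $p\Lambda\subseteq p\mathbb Z^r\subseteq\Lambda$. So the vectors $pe_i$ generate $\Lambda/\Lambda'$, and adding at most $D$ of them moves $y$ into any prescribed coset. Every point $y'$ within distance 2 of the resulting point satisfies

$$\|y'-\theta c_S\|\le(p\sqrt{3\alpha}+o(1))\sqrt r,\qquad\|\Pi(y'-\theta c_S)\|=O(r^{1/4}).$$

Choose $\alpha$ so that $p\sqrt{3\alpha}<\tau/(48c_1)$. For large $r$, the two bounds are then below $\theta\tau\sqrt{\log r}$ and $\theta\eta/2$, respectively. By (4.4.2), this whole ball of radius 2 lies in $\theta\operatorname{conv}\{g_j:j\in S\}$. Replacing each $\theta g_j$ by $\rho v_j$ changes the support function by at most 1 on unit vectors. So the concentric unit ball lies in $W_S$. This proves (b), and $S$ supports a solution.

We have thus reduced $P3$ to $P2$, with error probability tending to 0. Now apply Lemma 4.1, noting that for $P_G$ every nontrivial valid inequality is a cut. A polynomial algorithm for either problem gives NP $\subseteq$ BPP, and hence NP = RP. □

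## 5. Finding cuts of small dimension

Theorem 4.5 leaves room for cuts of dimension $\sqrt n$, say. We now show that much weaker guarantees would already yield new algorithms for lattices. Write $\lambda_1(\Lambda^*)$ for the length of a shortest nonzero vector of a lattice $\Lambda^*$. We use the standard decision form of SVP with factor $\gamma$.

$P4$: *Given*: A basis of a rational lattice $\Lambda^*$ of rank $r$ in $\mathbb R^r$, and a rational $\lambda>0$, such that either $\lambda_1(\Lambda^*)\le\lambda$ or $\lambda_1(\Lambda^*)>\gamma\lambda$.

*Question*: Which case holds?

Lattice cryptography rests on the conjecture that $P4$ is intractable for every polynomial factor $\gamma$. The known algorithms trade time against factor [22]. To our knowledge, none achieves $2^{O(r^c)}$ for both with $c<1/2$.

**Theorem 5.1.** *The following hold for each of $P_K$, $P_C$ and $P_G$, and for fixed $0<\varepsilon<1$ and $\kappa>2$.*

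- *If $C(n^\varepsilon)$ has a polynomial algorithm, then $P4$ has a randomized polynomial algorithm for some $\gamma=O(r^{8/\varepsilon})$.*
- *If $C((\log n)^\kappa)$ has a polynomial algorithm, then for some $\gamma=2^{O(r^{1/(\kappa-1)})}$, $P4$ has a randomized algorithm with running time $2^{O(r^{1/(\kappa-1)})}$ times a polynomial in the input length.*

**Proof.** We may assume that $r$ is large, since $P4$ is polynomial in fixed dimension. In the first case take $m=\lceil r^{2/\varepsilon}\rceil$. In the second take $\log m=\lceil(25r)^{1/(\kappa-1)}\rceil$. Put $s=\lceil24r\log m\rceil$ and $\gamma=m^4$. Then (5) holds, and $f(m)\ge s$ for the function $f$ in question.

Let $\Lambda$ be the dual of $\Lambda^*$, and let $R=1/(2\lambda)$. By scaling the input we may assume that $\Lambda\subseteq2\mathbb Z^r$ and $R\ge m^2$. Choose random points as in Lemma 4.3, and assume that its conclusions hold. Put $\rho=R/(6\Gamma r)$.

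Since $\|v_j\|\le3\Gamma\sqrt r$, the set $W$ lies in the ball of radius $R/2$ around 0. For every set $S$ of $s$ indices, $W_S$ contains a ball of radius

$$\rho(\Gamma\eta-\sqrt r)\ge\frac{R\eta}{12r}\ge\frac{R}{128m}. \tag{6}$$

Let $u_1,\dots,u_r$ be a basis of $\Lambda$. Apply Lemma 4.2 with each of the targets $t=u_i/2$, obtaining $r$ equations.

Suppose that $\lambda_1(\Lambda^*)\le\lambda$, and let $w$ be a shortest nonzero vector of $\Lambda^*$. Since $w/2\notin\Lambda^*$, some $\langle w,u_i\rangle$ is odd. Every $y\in u_i/2+\Lambda$ then has $|\langle w,y\rangle|\ge1/2$, and so $\|y\|\ge R$. By (4.2.1), the $i$th equation has no solution.

Suppose instead that $\lambda_1(\Lambda^*)>\gamma\lambda$. By Banaszczyk's transference theorem [4], every point of $\mathbb R^r$ is within distance $r/(2\lambda_1(\Lambda^*))<rR/\gamma$ of $\Lambda$. A sublattice of index $I\le D$ contains $I\Lambda$. So each of its cosets comes within $DrR/\gamma\le R/m^2$ of every point. For large $m$ we have $R/m^2+1\le R/(128m)$, and (6) gives condition (b) of (4.2.2). Hence every set of $s$ indices supports a solution of each of the $r$ equations.

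We run the test of Lemma 4.1 on each equation, and answer that $\lambda_1(\Lambda^*)\le\lambda$ iff some run reports that there is no solution. The total time is polynomial in $m$ and the input length. □

For $\kappa>3$, the second statement would improve on the known algorithms. On the other hand, a dimension close to $\log n$ can be attained.

**Proposition 5.2.** *For $P_K$, problem $C(\log n/\log\log n)$ can be solved in polynomial time.*

**Proof.** Keep $k=\lceil\log n/\log\log n\rceil+1$ variables, including $x_n$. Kannan's algorithm [19] optimizes over the restricted polytope in time $k^{O(k)}$ times a polynomial, and $k^{O(k)}$ is polynomial in $n$. By [14, Section 6.5], we can therefore find a facet of this polytope that is violated by $\bar x$. Giving the other variables coefficient 0 yields a cut for $P_K$ of dimension at least $k-1$. □

Thus, unless the known trade-off for SVP can be substantially improved, the dimension that a polynomial algorithm can guarantee for a knapsack cut lies between $\log n/\log\log n$ and $(\log n)^{3+o(1)}$. For 0-1 variables it is $n-1$. These are worst-case statements; the dimensions of cuts produced in practice are studied in [26].

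Two questions remain open. One is the correct exponent of $\log n$. The other concerns problem $V$, in which no vertex is specified: we do not know whether the constant $\frac12$ in Theorem 4.5 can be lowered for $P_K$ and $P_C$.
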